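# A Distributed All-Pairs Max-Flow Table for Unit-Capacity Directed Networks in Near-Linear Time — A Hierarchical Coded-Feedback Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we show that a directed network with $n$ nodes and unit-capacity edges can compute all of its max-flow values exactly in $O(n\log^2 n)$ rounds, when each edge carries $O(\log n)$ bits per round in each direction. Cycles and polynomially many parallel edges are allowed. For simple graphs the model is CONGEST.

For one source, the algorithm is deterministic, and the source learns a min-cut and a minimum-cost max-flow to every node. For all pairs, it is randomized, and each value is stored at one node whose identity is known to all. If every node must learn all values to and from itself, $O(n^{3/2}\log^2 n)$ rounds suffice, deterministically. To our knowledge, no subquadratic bound was known for any of these tasks on general directed graphs. The near-linear bounds are optimal up to logarithmic factors, even on acyclic networks of constant diameter.

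The main tool is a hierarchy of cuts of logarithmic depth. *Pruned subgraphs travel up the hierarchy, and coded feedback travels down.*

## 1 Introduction

In this paper, we ask how long a network needs to learn its own capacities by communicating over its own links. With network coding, the rate of a multicast session is the smallest max-flow value from the source to a destination [2]. Primal resource allocation schemes therefore need, in every iteration, the worst destination of each session and a min-cut for it [3].

Wang and Lin [1] found such a cut in $O(n)$ message delays by coding the feedback packets, building on the quadratic-time max-flow algorithms of [4]. Their method serves one source and returns a cut but no flow. It succeeds with high probability, and its headers grow with the flow value. It also relies on acyclicity, under which one pass of random coding reveals the max-flow value at every receiver [5]. Cycles are handled by a time expansion whose rate approaches the true rate as the horizon grows.

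For networks with cycles and short messages, the literature on exact directed flows treats a single pair. After the work of Forster et al. [6], de Vos [7] obtained $n^{1/2+o(1)}(\sqrt n+D)$ rounds, where $D$ is the diameter, and this is still quoted as the known bound in [8]. It allows polynomial capacities at unit bandwidth, which we do not. Repeating it for every destination is no faster than collecting the whole graph, which takes $O(n^2)$ rounds for simple graphs. We know of no better bound for all destinations, let alone all pairs.

A simple example suggests that one can do better. Suppose a dense cluster $Y$ is attached to the rest of the network by $b<|Y|$ edges. Shipping it out takes about $|Y|^2/b$ rounds. However, flows with an endpoint outside $Y$ need only $|Y|b$ of its edges, and these can leave in $|Y|$ rounds. Flows with both endpoints in $Y$ see the outside only through a coding matrix with at most $b^2$ entries, which can enter in $b$ rounds. Thus a narrow cut also limits how much must cross it.

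The difficulty is that some node must learn $Y$ before it can prune $Y$. The cluster has bottlenecks of its own, they may be deeply nested, and locating them is itself a flow problem. Our main technical result resolves this circularity.

Our contributions, all for unit-capacity edges that carry $O(\log n)$ bits per round in both directions, are the following.

- We compute min-cuts and minimum-cost max-flows from one source to all nodes, deterministically, in $O(n\log^2 n)$ rounds. The same bound follows for multicast capacity and for the directed global min-cut.
- We compute the max-flow values of all pairs in $O(n\log^2 n)$ rounds with high probability, as a table distributed over the nodes. Delivering every value to both of its endpoints takes $O(n^{3/2}\log^2 n)$ rounds, deterministically.
- We prove that multicast capacity alone requires $\Omega(n/\log n)$ rounds.

Several ingredients are borrowed. Sparse subgraphs that preserve rooted connectivity are due to Lovász [9], and a version with costs is due to Bilò et al. [10]. Our Lemma 11 is a boundary version of these results. The transfer-matrix description of connectivity comes from [11, 12]. Summarizing a subgraph by a matrix on its boundary is familiar from nested dissection [13] and matroid compression [14]. We also use Gomory–Hu uncrossing [15], the idea of sparse certificates [16], and a tree-packing theorem [17]. What is new is the hierarchy, its distributed construction, and the resulting round bounds.

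## 2 System Model & The Overall Concept

### 2.1 System Model

The network $G=(V,E)$ has $n\ge 3$ nodes with $O(\log n)$-bit identifiers. Each ordered pair of distinct nodes has at most one link. A link has a positive integer capacity and a nonnegative integer cost per unit, both at most $n^{O(1)}$. As in [1], a link of capacity $R$ is treated as $R$ parallel unit-capacity *edges*. The underlying undirected multigraph $U$ is connected.

A *word* is $O(\log n)$ bits. In one round, each edge carries one word in each direction, so the bandwidth of a link is proportional to its capacity. When all capacities are one, this is the CONGEST model. Initially a node knows $n$, the polynomial bound, and its own links. As in [1], computation inside a node is not charged.

A *flow* is a set $f\subseteq E$, and its cost is the total cost of its edges. Its *excess* at $v$ is the number of its edges entering $v$ minus the number leaving $v$. An *$s$-flow* has nonnegative excess at every node other than $s$.

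For $T\subseteq V\setminus\{s\}$, let $\lambda(s,T)$ be the largest total excess of an $s$-flow on $T$. It equals the smallest number of edges entering a set that contains $T$ and avoids $s$. The max-flow value from $s$ to $t$ is $\lambda(s,t)=\lambda(s,\{t\})$.

### 2.2 The Main Results

All four statements refer to the model above.

**Proposition 1 (One Source)** *For any given node $s$, a deterministic algorithm lets $s$ learn, in $O(n\log^2 n)$ rounds, a subgraph $F$ of $G$ with the following properties. Each $v\ne s$ has at most $\lambda(s,v)$ incoming edges in $F$. For every $s$-flow in $G$, there is a flow in $F$ with the same excess at every node and no larger cost. In particular, $s$ knows a min-cut and a minimum-cost max-flow of $G$ for every destination.*

**Proposition 2 (All Pairs)** *For any constant $\gamma$, a randomized algorithm runs in $O(n\log^2 n)$ rounds and achieves the following with probability at least $1-n^{-\gamma}$. For every pair $u\neq v$, some node, whose identity is known to all nodes, holds $\lambda(u,v)$.*

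**Proposition 3 (All Pairs, Delivered)** *A deterministic algorithm lets every node $u$ learn $\lambda(u,v)$ and $\lambda(v,u)$ for all $v\ne u$ in $O(n^{3/2}\log^2 n)$ rounds.*

**Proposition 4 (Lower Bound)** *Computing $\min_{t\in T}\lambda(s,t)$ for given $s$ and $T$, with success probability $2/3$, requires $\Omega(n/\log n)$ rounds. This holds on simple acyclic networks for which $U$ has diameter at most six.*

### 2.3 The Overall Solution Methodology

Section 3 ignores edge directions and builds nested *cells*. A cell with $b$ boundary edges can communicate with a node of its parent cell at rate $\Omega(b/\log n)$. Section 4 sends a pruned description of each cell to its parent, which proves Proposition 1. Section 5 sends a description of the outside back to each cell, which proves Propositions 2 and 3. Section 6 proves Proposition 4.

## 3 Building a Hierarchy of Cuts

### 3.1 Linked Sets

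This section concerns only $U$. Let $d(B)$ be the number of edges with exactly one end in $B$. These edges form the *boundary* of $B$. For $B\subseteq X$, let $d_X(B)$ count the edges between $B$ and $X\setminus B$. For $u,v\in X$, define

$$\kappa_X(u,v)=\min_{u\in B\subseteq X\setminus\{v\}} d_X(B),\qquad \eta_X(u)=\min_{u\in B\subseteq X} d(B),$$

with $\kappa_X(u,u)=\infty$. Thus $\kappa_X$ is the edge connectivity inside $U[X]$, and $\eta_X(u)$ is the connectivity from $u$ to the outside of $X$. We have the usual inequality

$$\kappa_X(u,w)\ge\min\{\kappa_X(u,v),\kappa_X(v,w)\}. \tag{1}$$

**Definition 5 (Linked Set)** *A set $Y$ is linked to $y\in Y$ if $\eta_Y(y)=d(Y)$.*

Any set that attains the minimum in $\eta_X(y)$ is linked to $y$.

**Lemma 6** *Let $Y\subseteq X$ be linked to $y$.*

*(a) Every $A\subseteq Y\setminus\{y\}$ has $d(A)\le 2d_Y(A)$. Hence $\eta_Y(u)\le 2\kappa_Y(u,y)$ and $\kappa_X(u,v)\le 2\kappa_Y(u,v)$ for all $u,v\in Y$, and $U[Y]$ is connected.*

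*(b) For $B\subseteq X$, let $B'=B\cup Y$ if $y\in B$, and $B'=B\setminus Y$ otherwise. Then $d(B')\le d(B)$ and $d_X(B')\le d_X(B)$.*

*Proof:* Let $a$ count the edges from $A$ to $V\setminus Y$. Since $d(Y)\le d(Y\setminus A)=d(Y)-a+d_Y(A)$, we have $a\le d_Y(A)$. This gives the first claim of (a). The other claims follow by applying it to the side of a cut of $U[Y]$ that avoids $y$.

For (b), let $A$ be the set of nodes that change sides. Then $d_Y(A)$ edges leave the cut, and at most $a$ edges join it. *Q.E.D.*

### 3.2 Tree Systems

A *tree system* in $X$ with root $p$ is a family of trees in $U[X]$ that all contain $p$, with each edge in at most two trees. Each node knows its parent edge in each of its trees. The system is *full* if every $u\ne p$ lies in exactly $\kappa_X(u,p)$ trees.

**Lemma 7** *Suppose each $u\in X\setminus\{p\}$ lies in $t_u\ge1$ trees. Then $p$ can exchange $a_ut_u$ words with each such $u$ in $O(|X|+\sum_u a_u)$ rounds in total.*

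*Proof:* Tag each word with its owner and a serial number, and spread the words of $u$ evenly over its trees. Each tree has depth less than $|X|$ and carries at most $\sum_u\lceil a_u\rceil$ words. Pipeline them, in all trees at once. *Q.E.D.*

The next lemma is proven in Appendix A.

**Lemma 8** *Let $U[X]$ be connected. Suppose its nodes know a bound $x$ with $|X|\le x=O(n)$, and know which of their neighbors lie in $X$. Each of the following can be done deterministically in $O(x\log^2 n)$ rounds, using only edges inside $X$.*

*(a) Build a full tree system with a prescribed root.*

*(b) Choose a root $p$, build a full tree system, and partition $X\setminus\{p\}$ into connected groups of size at most $|X|/2$, such that*

$$\eta_Z(u)\le \eta_X(u)+\kappa_X(u,p)\quad\text{for every group $Z$ and every } u\in Z. \tag{2}$$

### 3.3 The Hierarchy

Fix $s\in V$, and set $h=\lceil\log_2 n\rceil+1$ and $M=2h$. We build partitions $\mathcal P_0,\dots,\mathcal P_h$ of $V$, each refining the next, where $\mathcal P_0$ consists of singletons. Their parts are called *cells*. A cell of $\mathcal P_j$ that is not in $\mathcal P_{j-1}$ has *level* $j$, and its *children* are the cells of $\mathcal P_{j-1}$ inside it.

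Each cell $Y$ has a *center* $c(Y)\in Y$. Each nonsingleton cell also has a *hub* $p(Y)$, and both its center and its hub are centers of its children.

**Proposition 9 (The Hierarchy)** *In $O(n\log^2 n)$ rounds, one can deterministically build such partitions, known to all nodes, with the following properties.*

- *(H1) Cells of $\mathcal P_j$ have at most $2^j$ nodes. Moreover, $\{s\}\in\mathcal P_{h-1}$, $\mathcal P_h=\{V\}$, and $p(V)=s$.*
- *(H2) Every cell is linked to its center.*
- *(H3) Every child $Y'$ of $Y$ satisfies $d(Y')\le 2M\,\kappa_Y(c(Y'),p(Y))$.*
- *(H4) Every nonsingleton cell has a full tree system rooted at its hub.*

*Proof:* We first split the network from the top down into *regions*. We then form cells from the bottom up.

**Regions.** The region of level $h$ is $V$, with root $s$ and the tree system of Lemma 8(a). Its groups are the components of $U-s$. They satisfy (2), because the $u$-side of a cut between $u$ and $s$ can be restricted to the component of $u$.

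The groups of a region of level $j$ are the regions of level $j-1$, and we apply Lemma 8(b) to all of them in parallel. A region of level $j$ has at most $2^j$ nodes. The total time is $\sum_j O(2^j\log^2 n)=O(n\log^2 n)$.

**Cells.** For $j=1,\dots,h$, we obtain $\mathcal P_j$ by running the following routine in every region $X$ of level $j$. Let $p$ be the root of $X$. The cells of $\mathcal P_{j-1}$ in $X$ are $\{p\}$ and cells contained in groups. Each center knows the nodes and the boundary of its cell.

**§ Merge Cells**

1. Call a cell $Y\subseteq X$ *near* if $d(Y)\le M\kappa_X(c(Y),p)$, and *far* otherwise. Let $N$ be the union of the near cells.
2. Each near center sends its node list and boundary to $p$.
3. While some current cell $Y\subseteq N$ has $d(Y)>\eta_N(c(Y))$, node $p$ takes a union $B$ of current cells that attains $\eta_N(c(Y))$. It replaces these cells by $B$, with center $c(Y)$.
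4. The hub of a new cell is $p$ if the cell contains $p$, and is its center otherwise.
5. Node $p$ announces the new cells and sends each new boundary to its center. Each new cell runs Lemma 8(a) from its hub.

The set $B$ in Line 3 exists by Lemma 6(b). Node $p$ can find it because it knows the boundaries of all near cells. Each such $B$ is linked to its center, which proves (H2). Each replacement reduces the number of cells, so the loop ends.

By (H2), a new cell has no more boundary edges than the old cell with the same center. Lemma 7 therefore bounds the transfers in Lines 2 and 5 by $O(M|X|)$ rounds. Level $j$ takes $O(2^j\log^2 n)$ rounds, and (H4) holds. Announcing the final hierarchy to all nodes takes $O(n\log n)$ rounds.

For (H3), let $Y'$ be a child of a new cell $Y$, and write $y'=c(Y')$. Since $Y'$ is near, $d(Y')\le M\kappa_X(y',p)$. If $p\in Y$, then Lemma 6(a) gives $\kappa_X(y',p)\le2\kappa_Y(y',p)$. If $p\notin Y$, then $\kappa_X(y',p)\le\eta_Y(y')\le 2\kappa_Y(y',c(Y))$.

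**The invariant.** It remains to show that far cells are not left behind. Put $\theta_j=1-j/M$. We claim that every cell $Y\in\mathcal P_j$ inside a region $X$ of level $j$ satisfies

$$\theta_j\,d(Y)\le\eta_X(c(Y)). \tag{3}$$

For $j=0$, we have $X=Y$, a single node, and (3) holds. Let $j\ge1$, and let $W\neq\{p\}$ be a cell of $\mathcal P_{j-1}$ in $X$, with center $w$. Induction and (2) give

$$\theta_{j-1}\,d(W)\le \eta_X(w)+\kappa_X(w,p). \tag{4}$$

If $W$ is far, then $\kappa_X(w,p)<d(W)/M$, and so

$$\eta_X(w)>\theta_j\,d(W)>(M-j)\,\kappa_X(w,p). \tag{5}$$

This proves (3) for far cells.

Now let $Y\subseteq N$ be a cell of $\mathcal P_j$ with center $y$, so that $d(Y)=\eta_N(y)$. Let $B$ be a union of cells that attains $\eta_X(y)$. If $B\subseteq N$, then $d(Y)=\eta_X(y)$ and (3) holds.

Otherwise $B$ contains the center $w$ of a far cell. Since $B$ is linked to $y$ and $M-j\ge2$, Lemma 6(a) and (5) give

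$$\kappa_X(w,y)\ge\kappa_B(w,y)\ge\tfrac12\eta_B(w)\ge\tfrac12\eta_X(w)>\kappa_X(w,p).$$

Hence $y\ne p$. By (1), (5), and $w\in B$,

$$\kappa_X(y,p)\le\kappa_X(w,p)<\frac{\eta_X(w)}{M-j}\le\frac{\eta_X(y)}{M-j}.$$

Apply (4) to the old cell with center $y$, which has at least $d(Y)$ boundary edges. We obtain

$$\theta_{j-1}\,d(Y)\le\Big(1+\frac1{M-j}\Big)\eta_X(y)=\frac{\theta_{j-1}}{\theta_j}\,\eta_X(y),$$

which is (3).

Finally, $\theta_h=1/2$ and $\eta_V\equiv0$. Every cell of $\mathcal P_h$ therefore has an empty boundary. Since $U$ is connected, $\mathcal P_h=\{V\}$. The rest of (H1) holds by construction. *Q.E.D.*

Combining (H2)–(H4) with Lemma 7 gives the rule that we use from now on.

> **Exchange rule:** The hub of $Y$ can exchange $O(a_{Y'}d(Y'))$ words with the center of each child $Y'$, and $O(a_Yd(Y))$ words with $c(Y)$, in $O\big(M(|Y|+a_Y+\sum_{Y'}a_{Y'})\big)$ rounds.

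Cells of the same level are disjoint and work in parallel. By (H1), a pass through all levels that moves $O(|Y|d(Y))$ words for each cell $Y$ takes $\sum_jO(M2^j)=O(n\log n)$ rounds.

## 4 Finding the Max-Flows from One Source

### 4.1 Pruning a Set

Let $E[Y]$ be the set of edges with both ends in $Y$. A flow is *one-signed on $Y$* if its excess is nonnegative throughout $Y$ or nonpositive throughout $Y$.

**Definition 10 (Substitute)** *A set $S\subseteq E[Y]$ is a substitute for $Y$ if every flow $f$ that is one-signed on $Y$ can be replaced by a flow $f'$ with the following properties. It agrees with $f$ outside $E[Y]$, uses only $S$ inside $E[Y]$, has the same excess at every node, and has no larger cost.*

We use two immediate consequences. Let $Y_1,\dots,Y_r$ be disjoint, and replace each $E[Y_i]$ by a substitute.

- **Property 1:** If $Y$ contains all the $Y_i$, then what remains of $E[Y]$ is a substitute for $Y$.
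- **Property 2:** If no $Y_i$ contains both $u$ and $v$, then $\lambda(u,v)$ is unchanged.

**Lemma 11** *From the boundary of $Y$ and any substitute for $Y$, one can compute a substitute, contained in the given one, with at most $|Y|\,d(Y)$ edges.*

*Proof:* We first treat flows with nonnegative excess on $Y$. Let $J$ consist of the given substitute and the $b$ edges entering $Y$. Process the nodes $v\in Y$ one at a time.

Among the flows in $J$ with zero excess on $Y\setminus\{v\}$, choose $g$ with the largest excess at $v$, then the least cost, then the fewest edges. It has no cycle, so it consists of at most $b$ paths from outside $Y$ that end at their first visit to $v$. Delete from $J$ all edges of $E[Y]$ that enter $v$ and are not in $g$.

To justify the deletion, let $f$ have nonnegative excess on $Y$, with $f\cap E[Y]$ contained in $J$ as it was before the deletion. Suppose $f$ uses a deleted edge $e$. Form a directed graph $\Delta$ from the edges of $(f\cap J)\setminus g$ and the reversals of the edges of $g\setminus f$. At each node of $Y\setminus\{v\}$, the flow $f\cap J$ has nonnegative excess and $g$ has zero excess. At these nodes, the in-degree in $\Delta$ is therefore at least the out-degree.

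We can thus walk backward from $e$ in $\Delta$, never repeating an edge, until we first reach $v$ or leave $Y$. If we left $Y$, switching $g$ along the trail would increase its excess at $v$, which is impossible. So we obtain a closed trail inside $Y$ that contains $e$.

Let $C^+\subseteq f\setminus g$ and $C^-\subseteq g\setminus f$ be the forward and reversed edges of this trail. The flow $(g\setminus C^-)\cup C^+$ has the same excesses as $g$. By the choice of $g$, the cost of $C^+$ is at least that of $C^-$. Hence $(f\setminus C^+)\cup C^-$ has the same excesses as $f$, no larger cost, and fewer edges outside $g$. Repeating this step removes all deleted edges from $f$.

After all nodes are processed, at most $|Y|b$ edges of $E[Y]$ remain. The same procedure on the reversed graph, started from the given substitute, handles nonpositive excess with at most $|Y|(d(Y)-b)$ edges. Take the union of the two results. *Q.E.D.*

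### 4.2 The Upward Pass

A *summary* of $Y$ is its boundary together with a substitute. Parallel edges are interchangeable, so we always keep the lowest-numbered ones and write a summary as a list of links with multiplicities and costs. Call a nonsingleton cell *narrow* if $d(Y)\le|Y|$, and *wide* otherwise.

**§ The Upward Pass**

For each nonsingleton cell $Y$, in increasing order of level:

1. The centers of the children send their summaries to $p(Y)$. By Property 1, these combine into a summary of $Y$.
2. If $Y\ne V$ is narrow, the hub prunes this summary by Lemma 11. Let $\mathrm{Del}(Y)$ be the set of edges it discards.
3. If $Y\neq V$, the hub sends the summary to $c(Y)$.

A wide cell contains fewer than $|Y|^2<|Y|d(Y)$ links. Every transmitted summary of a cell $Y$ therefore has $O(|Y|d(Y))$ words, and the pass takes $O(n\log n)$ rounds.

*Proof of Proposition 1:* Build the hierarchy and run the upward pass. Since $\{s\}$ is a child of $V$ and $p(V)=s$, node $s$ obtains a summary of $V\setminus\{s\}$. It applies the first procedure in the proof of Lemma 11 to this set. Let $F$ be the final set $J$ together with the edges entering $s$. Then $F$ preserves all $s$-flows as required.

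When $v$ is processed, $g$ has value at most $\lambda(s,v)$. By maximality, $g$ uses every edge from $s$ to $v$. So at most $\lambda(s,v)$ edges into $v$ remain.

It follows that $s$ knows every value $\lambda(s,T)$ and a minimum-cost max-flow to each node $t$. By submodularity, the union of the sink sides of all minimum $s$–$t$ cuts of $G$ is again such a sink side. This union equals $\{w\ne s:\lambda(s,\{t,w\})=\lambda(s,t)\}$, so $s$ knows it too. *Q.E.D.*

*Remark:* We have $\lambda(s,v)\le\kappa_V(v,s)$. By Lemma 7, in $O(n)$ further rounds $s$ can send every other node one word for each of its incoming edges in $F$. In particular, it can tell the nodes how to carry any one acyclic flow from $s$ in $F$.

## 5 Finding All Max-Flow Values Using Coded Feedback

### 5.1 The Distributed Table

Pruning a cell may change the max-flow between two of its own nodes. Its hub still knows the edges it discarded, but it does not know the outside. We supply this information in coded form.

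A *random code* on a directed multigraph is a matrix $K$ over a prime field $\mathrm{GF}(q)$, with rows and columns indexed by the edges. If $e$ enters a node and $e'$ leaves it, then $K[e,e']$ is uniform and independent of all other entries. We call it a coefficient *at* that node. All remaining entries are zero. We use the following result of Cheung, Lau and Leung [12]; see also [18, Section 3.2].

**Lemma 12** *For a random code on a graph with $n$ nodes and $m$ edges, the following holds with probability at least $1-(n+m)^{O(1)}/q$. The matrix $I-K$ is invertible, and for all $u\ne v$,*

$$\operatorname{rank}\big((I-K)^{-1}[\mathrm{Out}(u),\mathrm{In}(v)]\big)=\lambda(u,v),$$

*where $\mathrm{Out}(u)$ and $\mathrm{In}(v)$ are the sets of edges leaving $u$ and entering $v$.*

*Proof of Proposition 2:* Build the hierarchy from the node with the smallest identifier, and run the upward pass. Note that $V$ is narrow. For a narrow cell $Y$, let $G_Y$ be $G$ with $\mathrm{Del}(W)$ removed for every narrow $W$ that does not contain $Y$. Let $E_Y$ be the set of edges of $G_Y$ with an end in $Y$, and let $O_Y$ be the set of its other edges. The set $E_Y$ is exactly what $p(Y)$ received in the upward pass.

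Assign the pair $(u,v)$ to the hub of the smallest narrow cell $Y$ that contains both nodes. The graph $G_Y$ is obtained by using substitutes for the maximal narrow cells that do not contain $Y$. None of these contains both $u$ and $v$. By Property 2, $\lambda(u,v)$ is the same in $G_Y$ as in $G$.

**The codes.** We define a code $K_Y$ on each $G_Y$, from the top down. The hub of $V$ draws $K_V$. Now let $W$ be a maximal narrow cell properly contained in the narrow cell $Y$. Then $G_W=G_Y\cup\mathrm{Del}(W)$, so the two graphs have the same edges at every node outside $W$. At those nodes, $K_W$ keeps the coefficients of $K_Y$. At the nodes of $W$, the hub $p(W)$ draws fresh coefficients. Each $K_Y$, taken by itself, is a random code on $G_Y$.

The determinant of $I-K_Y[O_Y,O_Y]$ is a polynomial in the coefficients with constant term one and degree at most $|E|$. It vanishes with probability at most $|E|/q$. There are fewer than $n$ narrow cells. For a large enough prime $q=n^{O(1)}$, with probability at least $1-n^{-\gamma}$, all these determinants are nonzero and Lemma 12 holds for every $K_Y$. Assume this event.

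**The feedback.** Write $K_Y=K_Y^{\rm in}+K_Y^{\rm out}$, separating the coefficients at nodes inside and outside $Y$. Define the *coded feedback* for $Y$ as

$$Q_Y=K_Y^{\rm out}[E_Y,E_Y]+K_Y[E_Y,O_Y]\,\big(I-K_Y[O_Y,O_Y]\big)^{-1}K_Y[O_Y,E_Y]. \tag{6}$$

It depends only on coefficients at nodes outside $Y$. Its nonzero rows belong to edges leaving $Y$, and its nonzero columns to edges entering $Y$. It therefore fits in $O(d(Y)^2)$ words.

The Schur complement of $I-K_Y$ onto $E_Y$ is

$$L_Y=I-K_Y^{\rm in}[E_Y,E_Y]-Q_Y,\qquad\text{and}\qquad L_Y^{-1}=(I-K_Y)^{-1}[E_Y,E_Y]. \tag{7}$$

Once $p(Y)$ receives $Q_Y$, it knows $L_Y$. By (7) and Lemma 12, it obtains the values of all pairs assigned to it.

It can also compute $Q_W$ for each maximal narrow cell $W$ properly contained in $Y$. To do so, it takes the Schur complement of $L_Y$ onto the edges of $G_Y$ with an end in $W$. By the quotient formula, this is the result of eliminating $O_W$ from $I-K_Y$. The elimination is valid because $K_Y[O_W,O_W]=K_W[O_W,O_W]$. The result is $I$, minus the coefficients of $K_Y$ at nodes of $W$, minus $Q_W$. The hub drew those coefficients itself, so it recovers $Q_W$.

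**§ The Downward Pass**

Start with $Q_V=0$. For each nonsingleton cell $Y$, in decreasing order of level:

1. The center passes the matrices it has received to the hub.
2. If $Y$ is narrow, the hub computes its max-flow values and the matrices $Q_W$ as above.
3. The hub sends the center of each child $Y'$ the matrices of the maximal narrow cells contained in $Y'$, possibly $Y'$ itself.

If $Y'$ is narrow, its message has $O(d(Y')^2)=O(|Y'|d(Y'))$ words. If $Y'$ is wide, the same bound follows from

$$\sum_W d(W)^2\le\sum_W|W|^2\le|Y'|^2<|Y'|\,d(Y').$$

The pass therefore takes $O(n\log n)$ rounds. *Q.E.D.*

*Remark:* Over a breadth-first tree, any one entry of the table can afterwards be fetched in $O(D)$ rounds, and any $n$ entries in $O(n)$ rounds.

### 5.2 Delivering the Table to the Endpoints

*Proof of Proposition 3:* Let $\tau=\lceil\sqrt n\,\rceil$. Call a cell *large* if it has more than $\tau$ nodes, and *small* otherwise. The *clients* of a large cell are the nodes of its small children. Every node is a client of exactly one large cell. The *record* of a node consists of the $2(n-1)$ values it must learn.

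Build the hierarchy and run the upward pass. Also broadcast all links that lie inside maximal small cells. There are at most $n\tau$ of them.

**Computing the records.** From the top down, we give the hub of each large cell $Y$ a summary of $V\setminus Y$ with $O(n\,d(Y))$ words. For a large child $Y'$, the set $V\setminus Y'$ is the disjoint union of $V\setminus Y$ and the other children. By Property 1 and Lemma 11, $p(Y)$ can compute the required summary of $V\setminus Y'$. It sends this through $c(Y')$ to $p(Y')$. There are at most $\tau$ large children, so the exchange rule gives $O(Mn\tau)$ rounds per level.

The hub of $Y$ now knows a graph $\Gamma$ that equals $G$, except that it uses substitutes for $V\setminus Y$ and for the large children. None of these sets contains a client of $Y$. By Property 2, the hub can compute the records of all its clients.

**Serving clients directly.** Write $p=p(Y)$. Replace each edge of $U[Y]$ by two opposite edges, and apply Proposition 1 to this network with source $p$. Give each edge of the resulting subgraph $F$ capacity $\tau$. The hub computes an integral, acyclic maximum flow from $p$ in which the center of each small child $Y'$ may absorb $|Y'|$ units. Call the child *served* if its center absorbs all $|Y'|$ units or is $p$ itself.

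The hub distributes the flow values as in the remark of Section 4.2. Each served center other than $p$ sends one token per client backward along the flow, and no edge takes more tokens than its flow value. The tokens trace paths to $p$ of length less than $n$, with at most $\tau$ paths on each edge of $F$. By time sharing, tracing the paths and sending one record along each takes $O(n\tau)$ rounds. Each served center then broadcasts its at most $\tau$ records inside its cell, in $O(n\tau)$ rounds.

**Serving the remaining clients.** Suppose the set $T$ of centers of unserved small children is nonempty. The nodes that cannot be reached from $p$ in the residual graph include $T$. All edges of $F$ entering this node set are saturated, no flow leaves it, and the total flow is at most $n$. So at most $n/\tau\le\tau$ edges of $F$ enter it.

Since $F$ preserves the max-flow value from $p$ to $T$, there is a set $B$ with

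$$T\subseteq B\subseteq Y\setminus\{p\},\qquad d_Y(B)\le\tau .$$

Both $p$ and the nodes of $T$ are centers of children. By Lemma 6(b), we may take $B$ to be a union of children. The hub knows all edges between children, so it can find such a $B$.

By (H3), every child $Y'\subseteq B$ has $d(Y')\le2M\tau$. If $c(Y)\notin B$, then Lemma 6(a) gives $d(B)\le2\tau$. If $c(Y)\in B$, then (H2) gives $d(Y)\le 2M\tau$, and so $d(B)\le(2M+1)\tau$. In both cases, the hub can use Lemma 11 to compute a substitute for $V\setminus B$ with $O(Mn\tau)$ edges.

Each child $Y'\subseteq B$, large or small, meets $O(|Y'|M\tau)$ links of $\Gamma$. The hub broadcasts these links and the substitute for $V\setminus B$ inside $Y$, in $O(Mn\tau)$ rounds. By Property 2, every client in $B$ can now compute its own record.

Each of the $h$ levels takes $O(Mn\tau+n\log^2n)$ rounds, for a total of $O(n^{3/2}\log^2 n)$. *Q.E.D.*

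## 6 A Nearly Matching Lower Bound

We use the standard simulation of a network by two parties, as in [19]. Alice and Bob hold $x,y\in\{0,1\}^{k\times k}$, respectively. Jayram, Kumar and Sivakumar [20] proved that computing

$$\bigwedge_{i=1}^k\ \bigvee_{j=1}^k\,(x_{ij}\wedge y_{ij}) \tag{8}$$

with bounded error requires $\Omega(k^2)$ bits of communication.

*Proof of Proposition 4:* Let $k\ge2$. Alice simulates nodes $s,z,a_i,b_i$, and Bob simulates nodes $a_i',b_i',t_i$, for $1\le i\le k$. Thus $n=5k+2$. The fixed edges are

$$s\to z,\quad s\to a_i,\quad b_i\to z,\quad a_i\to a_i',\quad b_i\to b_i',\quad a_l'\to t_i\ \ (l\ne i).$$

Add $a_i\to b_j$ when $x_{ij}=1$, and add $b_j'\to t_i$ when $y_{ij}=1$. The graph is simple and acyclic. Every node is within undirected distance three of $s$.

Since $z$ has no outgoing edge, $\lambda(s,t_i)\le k$. The paths $s\to a_l\to a_l'\to t_i$ with $l\ne i$ supply $k-1$ units. A flow of value $k$ needs a path from $a_i$ to $t_i$. Such a path must be $a_i\to b_j\to b_j'\to t_i$ with $x_{ij}=y_{ij}=1$, and any such path is disjoint from the other $k-1$. Hence $\min_i\lambda(s,t_i)=k$ exactly when (8) is true.

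Only $2k$ edges join the two parties, so one round costs them $O(k\log n)$ bits. The number of rounds is therefore $\Omega(k/\log n)$. *Q.E.D.*

On these networks, the minimum of values held at arbitrary nodes can be found in $O(1)$ rounds. The bound thus also applies to a distributed table. Propositions 1 and 2 are optimal within a factor of $O(\log^3 n)$.

## 7 Discussions

### 7.1 Resource Allocation

In each iteration of the scheme in [1, Section 4], the sessions own edge-disjoint unit-capacity subnetworks. The proof of Proposition 1 uses $n$ only as an upper bound. All sources can therefore run it at once, each in its own component of its own subnetwork. As in [1], links of zero rate are added to the cut.

After $O(n\log^2 n)$ rounds, every unicast or multicast session has its exact rate and a critical cut. The update direction is then always a subgradient at the discretized allocation, so the failure probability $\delta$ in [1, Proposition 3] becomes zero. No acyclic subgraph or time expansion is needed to find the cut. We do not improve the number of iterations.

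If all sessions are unicast and share one source $s$, no iteration is needed to find the optimal rates. A rate vector is feasible exactly when the total rate to each set $T$ is at most $\lambda(s,T)$. After one run of Proposition 1, the source knows this entire region.

### 7.2 Other Connectivity Problems

Each of the following takes $O(n\log^2 n)$ rounds in our model.

- **Directed global min-cut.** Run Proposition 1 on $G$ and on its reversal, and take the smallest cut found.
- **Optimal broadcast routing.** By Edmonds' theorem [21], $F$ contains $\min_{v\ne s}\lambda(s,v)$ edge-disjoint spanning arborescences rooted at $s$. The source distributes them as in the remark of Section 4.2.
- **Node-disjoint paths in simple digraphs.** Split each node into two halves joined by one edge, both simulated by that node. Propositions 1 and 2 then give the single-source values and the distributed all-pairs table.
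- **Undirected networks.** Here a maximum spanning tree of the table determines all of its entries [15]. Borůvka's algorithm finds this tree with $O(\log n)$ pipelined convergecasts of $O(n)$ rounds each. With high probability, every node thus learns the whole table.

## 8 Conclusion

A directed network whose unit-capacity edges each carry one word per round in both directions can compute all of its max-flow values in near-linear time, with the table spread over its nodes. For one source, it can also find the cuts and minimum-cost flows, deterministically. Both bounds are optimal up to logarithmic factors.

Two questions remain. We do not know whether the directed table can be delivered to its endpoints in near-linear time. Our bounds also do not cover links of large capacity that carry only one word per round.

## A Constructing the Tree Systems

We use a theorem of Bang-Jensen, Frank and Jackson [17]. *In an Eulerian digraph with root $p$, there are edge-disjoint arborescences rooted at $p$, not necessarily spanning, such that each $u\ne p$ lies in exactly $\lambda(p,u)$ of them.* Replacing each undirected edge by two opposite edges shows that every connected undirected multigraph has a full tree system.

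*Proof of Lemma 8:* Until the last paragraph, all cuts are taken in $U[X]$, and we write $\kappa$ for $\kappa_X$. Lemma 6(b) applies with $U[X]$ in place of $U$.

We work in phases $k=1,2,4,\dots$. A *leader* $p$ knows a set $H$ of *reported* edges, a set $A\ni p$ of *active* nodes, and a partition of $X\setminus A$ into groups. Each node knows $A$ and which of its own edges are reported. Write $d^H$ and $\kappa^H$ for cut values and connectivities in $(X,H)$. At the start of phase $k$, the following hold.

- (I1) $\kappa(a,a')\ge k$ for all $a,a'\in A$.
- (I2) Each group $Z$ contains a node $z$ with $\kappa(z,a)=d_X(Z)<k$ for all $a\in A$.
- (I3) $\kappa^H(u,a)\ge\min\{k,\kappa(u,a)\}$ for all $u\in X$ and $a\in A$.
- (I4) The nodes hold a tree system rooted at $p$ in which each $u\ne p$ lies in $\kappa^H(u,p)$ trees.

For $k=1$, take $A=X$ and let $H$ be a spanning tree, gathered at the leader in $O(x)$ rounds. In case (a), the leader is the prescribed root. Each phase has four steps.

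**Step 1: Reporting edges.** Divide $A$ into *classes* under the equivalence relation $\kappa^H\ge2k$. Call a class *open* if an unreported edge joins it to another class. In one iteration, the leader announces the classes. Each active node then reports $8k$ of its unreported edges to other classes, or all of them if it has fewer. Active nodes other than the leader lie in at least $k$ trees, so an iteration takes $O(x)$ rounds.

Suppose $r$ classes are open before an iteration. Every newly reported edge joins two of them. Afterwards they lie in at most $r$ new classes, which include all new open classes. Fewer than $2kr$ edges of $H$ run between these new classes. Indeed, they can be separated recursively by fewer than $r$ cuts, each having fewer than $2k$ edges of $H$ and splitting no class.

Consider a new open class that contains just one old open class. One of its nodes reported a full set of $8k$ edges, and all of these lead to other new classes. There are thus at most $2\cdot2kr/(8k)=r/2$ such classes. Every other new open class contains at least two old open classes. At most $3r/4$ classes therefore remain open, and after $O(\log n)$ iterations none does.

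**Step 2: Verifying (I3) for $2k$.** Fix $a\in A$. For an inactive node $v$, (I2) and (I3) give $\kappa^H(v,a)=\kappa(v,a)$. So every minimum cut between $v$ and $a$ consists of reported edges. In particular, the boundary of each group is reported. Together with Step 1, this shows:

> ($\ast$) Every unreported edge lies inside a group, or joins two nodes with $\kappa^H\ge2k$.

Let $u\ne a$, and suppose $\kappa^H(u,a)<2k$. Let $B\ni u$ be a maximal side of a minimum $u$–$a$ cut in $H$. Suppose an unreported edge joins $v\in B$ to $v'\notin B$. By ($\ast$), $v$ is inactive.

Let $C\ni v$ be a side of a minimum $v$–$a$ cut in $U[X]$. Its edges are all reported, so $v'\in C$. Also $d^H(C)=\kappa^H(v,a)\le d^H(B\cap C)$. Submodularity now gives $d^H(B\cup C)\le d^H(B)$, contrary to the maximality of $B$. Hence no unreported edge crosses $B$, and $\kappa^H(u,a)=d_X(B)\ge\kappa(u,a)$.

**Step 3: Forming groups.** While some cut of value less than $2k$ separates two active nodes, take such a cut of the smallest value. By (I2), each group is linked to its node $z$ in $U[X]$. By Lemma 6(b), we may therefore choose a cut that splits no group. By ($\ast$), a cut that splits no group and has fewer than $2k$ reported edges has no unreported edge. So the leader can make this choice from $H$ alone.

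Turn one side $Z$ of the cut into a new group, which absorbs the groups and active nodes on that side. In case (a), use the side that avoids the root. In case (b), use a side with at most $|X|/2$ nodes. Let $z\in Z$ be a node that was active until now. By the minimality of the cut, $\kappa(z,a)=d_X(Z)$ for every node $a$ that remains active. Thus (I2) holds for $2k$ throughout the loop, and (I1) holds for $2k$ when it ends.

**Step 4: Rebuilding the trees.** Choose an active node $p'$, keeping $p'=p$ if possible. The leader computes a full tree system of $(X,H)$ rooted at $p'$. Over the old trees, it announces the active set and the groups, sends each node its new parent edges, and sends $H$ to $p'$.

A node $u$ that was inactive at the start of the phase needs $O(\kappa(u,p'))$ words. By (1), (I1) and (I2), $\kappa(u,p')=\kappa(u,p)$, which is its number of old trees. The other nodes lie in at least $k$ old trees each, and together they need $O(|H|)=O(kx\log n)$ words. By Lemma 7, this step takes $O(x\log n)$ rounds. It restores (I4), with $p'$ as the leader.

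**Termination.** After $O(\log n)$ phases of $O(x\log n)$ rounds each, $k$ exceeds the number of edges. Then $A=\{p\}$ by (I1), and the tree system is full by (I3) and (I4). This proves (a).

For (b), each group $Z$ is a side of a minimum $z$–$p$ cut in the connected graph $U[X]$, so it is connected. Let $u\in Z$, and let $B\ni u$ be a side of a minimum $u$–$p$ cut. Since $d_X(B\cup Z)\ge\kappa(z,p)=d_X(Z)$, submodularity gives $d_X(B\cap Z)\le d_X(B)$. We may therefore assume $B\subseteq Z$.

Finally, let $C\subseteq X$ attain $\eta_X(u)$ in $U$. Every boundary edge of $B\cap C$ in $U$ either is a boundary edge of $C$ or joins $B$ to $X\setminus B$. Hence

$$\eta_Z(u)\le d(B\cap C)\le d(C)+d_X(B)=\eta_X(u)+\kappa_X(u,p),$$

which is (2). *Q.E.D.*
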